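# AMORTIZED BAYES REGRET FROM A SINGLE MAXIMAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy pretrained to imitate posterior sampling can choose network interventions without observing private opinions. The main theorem of *Amortizing Structural Interventions in Online Opinion Dynamics* bounds its Bayes regret by $\mathcal O(r\sqrt{T\log K})$ plus an imitation penalty, and delegates the essential step to the information ratio analysis of Thompson sampling. We give a direct proof. Apart from the penalty, the regret is the expected value of one of $K$ explicit martingales, indexed by the optimal arm, and bounding one exponential by a sum of $K$ finishes the argument. The only quoted result is Hoeffding's lemma. We obtain the theorem as stated under the original calibration, which treats the optimal value as a constant, and we obtain its $\mathcal O(T\varepsilon_{\rm pre})$ and $\mathcal O(T^2\varepsilon_{\rm pre})$ guarantees for every prior. When the optimal value is random, the original gap weighted inequality is false. We give a counterexample with two arms and prove a corrected inequality by the same argument.

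## 1 INTRODUCTION

In the opinion model of Friedkin & Johnsen (1990), the polarization and disagreement left by an intervention is a quadratic form in the innate opinions. If those opinions lie in a subspace of dimension $r$, choosing among $K$ interventions is a linear bandit of dimension $d\le r(r+1)/2$. Anonymous (2027), hereafter *the source*, builds its case for pretraining on this observation. Its Theorem 2 asserts that a policy imitating posterior sampling has Bayes regret $\mathcal O(\sqrt{dT\log K})$ plus a penalty for imperfect imitation.

The proof there has two difficulties. First, the leading term is imported from Russo & Van Roy (2016), whose argument passes through mutual information, a Pinsker type inequality and a matrix rank inequality. Second, that result concerns the histories generated by the exact sampler, whereas the source applies it along the histories of the imitator. The imitator may never collect the observations that the sampler would have collected.

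We address both by working along the imitator's own trajectory. Each observation yields a least squares estimate of the error in the posterior mean of every arm. For a fixed arm, these estimates are martingale differences. For the optimal arm, their expectation is the regret of posterior sampling and their coefficient has second moment at most $d$. The bound $\sqrt{dT\log K}$ is then the usual price of selecting one of $K$ martingales.

- We prove the amortized bound from two short lemmas, with no entropy, divergence, confidence set or posterior conditioned on the optimal arm.
- We cover every policy and every prior with bounded gaps. Imitation error enters as a reweighting of the same martingales.
- We show that the source's gap weighted penalty cannot hold for every prior, even after multiplication by a constant, and we supply one that does.

## 2 RELATED WORK

**Bayes regret of posterior sampling.** The simplest earlier proof we know of the $\sqrt{dT\log K}$ bound for general priors is that of Russo & Van Roy (2016). It expands the information gain into divergences between conditional observation laws and bounds each divergence below by a squared difference of means. It then arranges those differences in a $K\times K$ matrix, bounds its rank, compares its trace with its Frobenius norm, and sums over rounds by the chain rule. Neu et al. (2022) follow the same matrix argument for linear losses. Confidence set analyses (Russo & Van Roy, 2014) and the refinement for Gaussian priors of Zhu et al. (2026) give bounds of order $d\sqrt T$ up to logarithms. Our argument can be viewed as a convex dual of the information ratio proof, in which none of its intermediate objects has to be formed.

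**Loss estimators and maximal inequalities.** The one sample least squares estimator and its trace identity come from adversarial linear bandits (Dani et al., 2007). Lemma 1 is the standard exponential argument for finite maxima (see Massart, 2000), with random variances. The closest method is that of Zimmert & Lattimore (2019), who also evaluate an unbiased estimator at the optimal action. They continue with a mirror descent stability bound and a telescoping sum of Bregman divergences. We centre the estimator at the posterior mean, which lets the maximal inequality replace both steps.

**Imitation and approximate sampling.** The closest result is Theorem 2 of Qin et al. (2022), which extends the information ratio proof to arbitrary policies in Gaussian linear bandits with a Hellinger penalty. They also identify, in an earlier analysis of ensemble sampling, the confusion of histories described in §1. Namkoong et al. (2020) and Poddar et al. (2026) give penalties that accumulate linearly along the learner's histories, and Phan et al. (2019) show that small sampling errors can cause linear regret. We borrow the quadratic error propagation argument from Ross & Bagnell (2010), and the view of a policy as matching a surrogate of the optimal arm from Russo & Van Roy (2022). Our contribution is the proof and the correction, since rates of this form are known.

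## 3 PROBLEM FORMULATION AND STRUCTURE

### 3.1 The Friedkin-Johnsen model

Each arm $a$ in a pool of size $K\ge2$ adds edge weights to a known graph on vertex set $V$, giving a Laplacian $L_a$. The innate opinions $s$ satisfy $\mathbf 1^\top s=0$ and $\|s\|_2^2=|V|$. The value of arm $a$, which is to be minimized, is
$$\mu_a=s^\top X_as,\qquad X_a=(I+L_a)^{-1}.$$

**Assumption 1 (Homophily).** The prior of $s$ is supported on an $r$ dimensional subspace of $\mathbf 1^\perp$.

Let the columns of $U$ be an orthonormal basis of that subspace and write $s=Uc$. Then $\mu_a=\langle U^\top X_aU,cc^\top\rangle$. Let $d$ be the dimension of the span of the symmetric matrices $U^\top X_aU$, which is the source's $d_{\rm eff}$. Projecting $cc^\top$ onto this span and taking orthonormal coordinates gives the exact reduction
$$\mu_a=\varphi_a^\top\theta,\qquad \varphi_a,\theta\in\mathbb R^d,\qquad 1\le d\le r(r+1)/2,\tag{1}$$
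where $\varphi_a$ is known and $\theta$ is a bounded function of $s$.

### 3.2 Interventions and online deployment

**Protocol.** At round $t$ the policy draws $a_t$, using fresh randomness, from a distribution $\pi_t$ determined by the history. It observes $y_t=\mu_{a_t}+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mathcal F_t$ be generated by the first $t$ actions and observations, and $\mathcal G_t$ by $\mathcal F_{t-1}$ and $a_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Regret.** Let $a^\star$ be the optimal arm, with ties broken by index. Put $\mu^\star=\mu_{a^\star}$, $\Delta(a)=\mu_a-\mu^\star$ and $\mathrm{Regret}_T=\sum_{t\le T}\Delta(a_t)$. Let $\Delta_{\max}$ be a constant that bounds every gap almost surely, and set $v^2=\sigma^2+\Delta_{\max}^2/4$.

**Calibration.** Call the values *confined* if they all lie almost surely in one nonrandom interval of length $\Delta_{\max}$. The source works in the units $(\mu_a-\mu^\star)/\Delta_{\max}$. This is a change of units when $\mu^\star$ is nonrandom, and the values are then confined. Otherwise, subtracting $\mu^\star$ changes what the learner observes. We treat both cases.

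### 3.3 Imitation error

Exact posterior sampling plays $p_t(a)=\Pr(a^\star=a\mid\mathcal F_{t-1})$. By Bayes' rule, this is the same function of the history under every policy. Let $\varepsilon_t=\|\pi_t-p_t\|_{\rm TV}$. The source's penalty is
$$R_{\rm pre}=\sum_{t\le T}\mathbb E\sum_b|\pi_t(b)-p_t(b)|\,\Delta(b).$$

The maximal coupling turns a draw $a$ from $p_t$ into a draw from $\pi_t$. It keeps $a$ with probability $w_t(a)$ and otherwise redraws from $\nu_t$, where
$$w_t(a)=\min\{1,\pi_t(a)/p_t(a)\},\qquad \nu_t=(\pi_t-p_t)_+/\varepsilon_t .$$
We set $w_t(a)=1$ if $p_t(a)=0$, and $\nu_t=\pi_t$ if $\varepsilon_t=0$. The expected cost of applying this coupling to the optimal arm is
$$R_{\rm cpl}=\sum_{t\le T}\mathbb E\,c_t,\qquad c_t=\mathbb E_t\Big[(1-w_t(a^\star))\sum_b\nu_t(b)\Delta(b)\Big].$$
Both penalties vanish under exact posterior sampling.

## 4 BAYES REGRET AND THE IMITATION PENALTY

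### 4.1 Amortized regret under homophily

**Theorem 1 (Amortized Bayes regret).** Let Assumption 1 hold. Put $B_T=v\sqrt{2dT\log K}$ if the values are confined, and $B_T=v\sqrt{2dT\log K}+3v\sqrt{dT}$ otherwise. Every policy satisfies the following.

(i) If $\mu^\star$ is nonrandom, then $\mathbb E[\mathrm{Regret}_T]\le B_T+R_{\rm pre}$.

(ii) For every prior, $\mathbb E[\mathrm{Regret}_T]\le B_T+R_{\rm cpl}$. Moreover, $R_{\rm cpl}\le\sqrt{\Delta_{\max}TR_{\rm pre}}$.

(iii) If $\mathbb E\,\varepsilon_t\le\varepsilon_{\rm pre}$ for all $t$ along the policy's own histories, then $R_{\rm cpl}$ and $R_{\rm pre}/2$ are at most $\Delta_{\max}T\varepsilon_{\rm pre}$. If this error bound holds along the exact sampler's histories instead, they are at most $\Delta_{\max}T^2\varepsilon_{\rm pre}$.

By (1), $B_T=\mathcal O(vr\sqrt{T\log K})$ in both cases. Equation (1) with parts (i) and (iii) is the source's Theorem 2 in its own calibration. The second case of (iii) is the shift of history distribution treated in the source's proof. Parts (ii) and (iii) extend both total variation guarantees to every prior, with constants that depend on the network only through the gaps.

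### 4.2 The boundary of the gap weighted form

The hypothesis of part (i) cannot be dropped.

**Proposition 1 (Failure of the original penalty).** For every $|V|\ge3$ and $0<\varepsilon\le1/4$, there are a Friedkin-Johnsen instance satisfying Assumption 1 with $r=K=2$ and $\Delta_{\max}=|V|/(2|V|+2)$, and a policy with $\varepsilon_t\le\varepsilon$ at every history, such that for all $T$,
$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac23\Delta_{\max}\,\varepsilon T,\qquad R_{\rm pre}\le\tfrac43\Delta_{\max}\,\varepsilon^2T .$$

For any constant $C>0$, choosing $\varepsilon<1/(2C)$ makes $\mathbb E[\mathrm{Regret}_T]-CR_{\rm pre}$ grow linearly in $T$. Hence no bound $\mathcal O(\sqrt{dT\log K})+CR_{\rm pre}$ holds for all priors. The example also shows that the penalties $\Delta_{\max}T\varepsilon_{\rm pre}$ and $\sqrt{\Delta_{\max}TR_{\rm pre}}$ are sharp up to constants.

## 5 METHOD

### 5.1 Selecting one of $K$ martingales

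Call $e_t$ a *$v$-increment* if it is $\mathcal F_t$ measurable and $\mathbb E[\exp(\lambda e_t)\mid\mathcal G_t]\le\exp(\lambda^2v^2/2)$ for all real $\lambda$.

**Lemma 1 (Martingales at a random index).** Let $e_t$ be $v$-increments and let each $k_t(a)$ be $\mathcal G_t$ measurable. If $\sum_t\mathbb E\,k_t(a^\star)^2\le S$, then
$$\mathbb E\sum_tk_t(a^\star)e_t\le v\sqrt{2S\log K}.$$

### 5.2 Regret as an estimation error

Define the posterior mean, the prediction error and the design matrix by
$$\bar\theta_t=\mathbb E_t\theta,\qquad e_t=\varphi_{a_t}^\top\bar\theta_t-y_t,\qquad Q_t=\sum_b\pi_t(b)\varphi_b\varphi_b^\top,$$
and let $Q_t^+$ be the pseudoinverse of $Q_t$.

**Exact sampling.** Suppose $\pi_t=p_t$ and take $k_t(a)=\varphi_a^\top Q_t^+\varphi_{a_t}$. Given the past, $a_t$ is independent of $s$ and has the same law as $a^\star$. Therefore
$$\mathbb E_t[k_t(a^\star)e_t]=\mathbb E_t[\varphi_{a^\star}^\top(\bar\theta_t-\theta)]=\mathbb E_t\Delta(a_t),\qquad \mathbb E_t\,k_t(a^\star)^2=\operatorname{tr}(Q_t^+Q_t)\le d .$$
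For confined values, Hoeffding's lemma makes $e_t$ a $v$-increment, and Lemma 1 gives $v\sqrt{2dT\log K}$. These two identities and Lemma 1 replace the whole information ratio analysis.

**General policies.** We replace $\varphi_a$ by an average over arms that the policy does play. A *routing* is a nonnegative $\mathcal F_{t-1}$ measurable matrix $\gamma_t$, with row sums at most one, such that $q_t(b):=\sum_ap_t(a)\gamma_t(a,b)\le\pi_t(b)$ for all $b$. Exact sampling corresponds to the identity matrix.

**Lemma 2 (Two moments at the optimal arm).** For a routing $\gamma_t$, let $k_t(a)=\sum_b\gamma_t(a,b)\,\varphi_b^\top Q_t^+\varphi_{a_t}$. Then
$$\mathbb E\,k_t(a^\star)^2\le d,\qquad \mathbb E[k_t(a^\star)e_t]=\mathbb E\sum_b\big(q_t(b)-\gamma_t(a^\star,b)\big)\mu_b .\tag{2}$$

Part (ii) of Theorem 1 takes $\gamma_t$ to be the maximal coupling, and part (i) keeps only its diagonal. Appendix B gives the complete proofs.

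## 6 CONCLUSION

The amortized regret bound follows from a least squares identity and a maximal inequality over $K$ martingales. The argument runs along the deployed policy's own histories, so it also determines what imitation costs. The original penalty is valid when the optimal value is fixed. In general, each moved unit of probability must be charged on the instances where the arm it left was optimal.

## A NOTATION AND BACKGROUND FACTS

Hoeffding's lemma (Hoeffding, 1963) states that a random variable $Z$ with values in an interval of length $\ell$ satisfies $\mathbb E\exp(\lambda(Z-\mathbb EZ))\le\exp(\lambda^2\ell^2/8)$ for all real $\lambda$.

Let $z=Z+\zeta_t$, where $Z$ is a function of $(s,a_t)$ with values in a nonrandom interval of length $\Delta_{\max}$. The noise is independent of $(s,\mathcal G_t)$, so the lemma applied conditionally gives
$$\mathbb E\big[\exp\big(\lambda(\mathbb E[z\mid\mathcal G_t]-z)\big)\,\big|\,\mathcal G_t\big]\le\exp(\lambda^2v^2/2).\tag{3}$$
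Since $a_t$ is independent of $s$ given $\mathcal F_{t-1}$, we have $e_t=\mathbb E[y_t\mid\mathcal G_t]-y_t$. Thus $e_t$ is a $v$-increment when the values are confined.

## B FULL PROOFS AND TECHNICAL DERIVATIONS

**Proof of Lemma 1.** For $\eta>0$, let
$$W_a=\exp\sum_t\Big(\eta k_t(a)e_t-\tfrac12\eta^2v^2k_t(a)^2\Big).$$
Conditioning successively on $\mathcal G_T,\dots,\mathcal G_1$ gives $\mathbb EW_a\le1$ for each fixed $a$. By Jensen's inequality,
$$\eta\,\mathbb E\sum_tk_t(a^\star)e_t-\tfrac12\eta^2v^2S\;\le\;\mathbb E\log W_{a^\star}\;\le\;\log\mathbb E\sum_aW_a\;\le\;\log K .$$
Divide by $\eta$ and optimize over $\eta$. ■

**Proof of Lemma 2.** Condition on $\mathcal F_{t-1}$ and $s$. This fixes $u=\sum_b\gamma_t(a^\star,b)\varphi_b$ and leaves $a_t\sim\pi_t$ and $\zeta_t$ independent. Almost surely $p_t(a^\star)>0$, so $\gamma_t(a^\star,b)>0$ implies $\pi_t(b)>0$. Hence $u$ lies in the range of $Q_t$.

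We have $k_t(a^\star)=u^\top Q_t^+\varphi_{a_t}$ and $e_t=\varphi_{a_t}^\top(\bar\theta_t-\theta)-\zeta_t$. Since $\varphi_{a_t}\varphi_{a_t}^\top$ has conditional mean $Q_t$,
$$\mathbb E[k_t(a^\star)e_t\mid\mathcal F_{t-1},s]=u^\top(\bar\theta_t-\theta),$$
$$\mathbb E[k_t(a^\star)^2\mid\mathcal F_{t-1},s]=u^\top Q_t^+u\le\sum_b\gamma_t(a^\star,b)\,\varphi_b^\top Q_t^+\varphi_b,$$
where the inequality is convexity. Now average over $s$, using $\mathbb E_t\gamma_t(a^\star,b)=q_t(b)\le\pi_t(b)$. The second line becomes at most $\operatorname{tr}(Q_t^+Q_t)\le d$, which also shows that $k_t(a^\star)e_t$ is integrable. The first line gives the identity in (2), because $\mathbb E_t[u^\top\bar\theta_t]=\mathbb E_t\sum_bq_t(b)\mu_b$. ■

**Proof of Theorem 1.** The sum $\sum_b(q_t(b)-\gamma_t(a^\star,b))$ has mean zero, and it vanishes if the rows of $\gamma_t$ sum to one. We may therefore replace $\mu_b$ by $\Delta(b)$ in (2) whenever $\mu^\star$ is nonrandom or the rows sum to one.

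*Part (i).* Take $\gamma_t(a,b)=w_t(a)\mathbf 1\{a=b\}$, so that $q_t=\min\{p_t,\pi_t\}$. Since $\Delta(a^\star)=0$ and the values are confined, Lemmas 1 and 2 give
$$\sum_t\mathbb E\sum_bq_t(b)\Delta(b)=\mathbb E\sum_tk_t(a^\star)e_t\le B_T.$$
The claim follows from $\pi_t\le q_t+|\pi_t-p_t|$.

*Part (ii).* Take $\gamma_t(a,b)=w_t(a)\mathbf 1\{a=b\}+(1-w_t(a))\nu_t(b)$. Its rows sum to one and $q_t=\pi_t$, so (2) reads
$$\mathbb E\Delta(a_t)=\mathbb E[k_t(a^\star)e_t]+\mathbb E\,c_t.\tag{4}$$
For confined values, sum over $t$ and apply Lemma 1.

If only the gaps are bounded, we first remove the common offset. Let $m_t=\mathbb E[\mu^\star\mid\mathcal F_t]$, $D_t=m_t-m_{t-1}$ and $z_t=y_t-\mu^\star=\Delta(a_t)+\zeta_t$. Then
$$e_t+D_t=\mathbb E[z_t\mid\mathcal G_t]-\mathbb E[z_t\mid\mathcal F_t],$$
which is a $v$-increment by (3) and conditional Jensen. The differences $D_t$ are orthogonal, and $m_1$ is the best mean square predictor of $\mu^\star$ from $\mathcal F_1$. Hence
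$$\sum_{t=2}^T\mathbb ED_t^2\le\mathbb E(\mu^\star-m_1)^2\le\mathbb E\big(\mu^\star-y_1+\tfrac12\Delta_{\max}\big)^2\le v^2 .$$
Sum (4) over $t\ge2$, writing $e_t=(e_t+D_t)-D_t$. Lemma 1 bounds the first contribution by $v\sqrt{2dT\log K}$, and Cauchy-Schwarz bounds the second by $v\sqrt{dT}$. Round one costs at most $\Delta_{\max}\le2v\sqrt{dT}$. The total is at most $B_T+R_{\rm cpl}$.

To compare the penalties, let $\rho_t=\mathbb E_t\sum_b|\pi_t(b)-p_t(b)|\Delta(b)$. Since $\mathbb E_t[1-w_t(a^\star)]=\varepsilon_t$ and $\varepsilon_t\nu_t\le|\pi_t-p_t|$, we have $c_t\le\Delta_{\max}\varepsilon_t$ and $\varepsilon_tc_t\le\rho_t$. Thus $c_t^2\le\Delta_{\max}\rho_t$, and Cauchy-Schwarz gives $R_{\rm cpl}\le\sqrt{\Delta_{\max}TR_{\rm pre}}$.

*Part (iii).* Both $c_t$ and $\rho_t/2$ are at most $\Delta_{\max}\varepsilon_t$, which proves the first case.

For the second, run the policy and the exact sampler with the same $s$ and the same noise, coupling their actions maximally while their histories agree. The first disagreement occurs at any given round with probability at most $\varepsilon_{\rm pre}$. The histories before round $t$ therefore differ with probability at most $(t-1)\varepsilon_{\rm pre}$. As $\varepsilon_t\le1$, this gives $\mathbb E\,\varepsilon_t\le t\varepsilon_{\rm pre}$ along the policy's histories. Sum over $t$. ■

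**Proof of Proposition 1.** Take the complete graph on $n=|V|$ vertices with unit weights, so that $I+L$ acts as $(n+1)I$ on $\mathbf 1^\perp$. Adding weight $\delta$ to the pair $\{i,j\}$ raises the eigenvalue along $\mathbf e_i-\mathbf e_j$ by $2\delta$ and leaves the others unchanged. It therefore lowers the value from $n/(n+1)$ by
$$\frac{\delta\,(s_i-s_j)^2}{(n+1)(n+1+2\delta)} .$$

Let $g=n/(6n+6)$. Arm 1 adds weight $n+1$ to $\{1,2\}$, which lowers the value by $g$ when $(s_1-s_2)^2=n/2$. Arm 2 adds to $\{1,3\}$ the weight that lowers the value by $(1-\varepsilon)g$ when $(s_1-s_3)^2=n/2$. Such a weight exists by continuity. The prior has two points.

| Opinions $s$ | Probability | Reduction by arm 1 | Reduction by arm 2 | $\Delta(1)$ | $\Delta(2)$ |
|---|---|---|---|---|---|
| $\sqrt{n/2}\,(\mathbf e_2-\mathbf e_3)$ | $1-\varepsilon$ | $g$ | $(1-\varepsilon)g$ | $0$ | $\varepsilon g$ |
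| $\sqrt{n/2}\,(\mathbf e_1-\mathbf e_3)$ | $\varepsilon$ | $g$ | $4(1-\varepsilon)g$ | $(3-4\varepsilon)g$ | $0$ |

Both vectors are centred, have squared norm $n$, and are eigenvectors for the smallest nontrivial Laplacian eigenvalue. Assumption 1 holds with $r=2$, and we may take $\Delta_{\max}=3g$.

Let the policy play arm 1 when $p_t(2)\le\varepsilon$ and sample from $p_t$ otherwise. Then $\varepsilon_t\le\varepsilon$ at every history. Arm 1 has the same value at both points of the prior, so observing it leaves $p_t(2)=\varepsilon$, and the policy plays it forever. Consequently
$$\mathbb E[\mathrm{Regret}_T]=\varepsilon(3-4\varepsilon)gT\ge2g\varepsilon T,$$
$$R_{\rm pre}=T\varepsilon\,\mathbb E[\Delta(1)+\Delta(2)]=\varepsilon^2(4-5\varepsilon)gT\le4g\varepsilon^2T .\qquad■$$

## C LIMITATIONS

As in the source, the imitation error is a hypothesis, and we do not show that any training procedure attains it. The posterior $p_t$ is taken under the prior that generates the deployment, so distribution shift here concerns histories. We do not address the source's results on Lift-TS or on drifting opinions. Our scale $v$ exceeds the scale $\max\{\sigma,\Delta_{\max}/2\}$ of its auxiliary Theorem 5 by a factor of at most $\sqrt2$, which the unspecified constant in its Theorem 2 absorbs.
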